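# Lower Bounds for the k-Product Uncapacitated Facility Location Problem with Penalties or Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**
In the metric $k$-product uncapacitated facility location problem with penalties, an open facility supplies one product at an opening cost that may depend on the product. Each client either receives all $k$ products or is rejected for a penalty. Yang and Luo rounded a linear relaxation of this problem within a factor of $2k+1$. We show that this factor can be lowered by at most 2 if the rounding must be *penalty-preserving*, that is, if it may lose nothing on the penalties. For every $k\geqslant2$, we construct tree metrics on which no penalty-preserving factor below $2k-1$ is possible against the relaxation. For fixed $k$, we give a polynomial-time algorithm that attains $2k-1$ when $k\geqslant9$ and $2k+1$ when $2\leqslant k\leqslant8$. We then consider the version with outliers, in which the number of rejected clients is bounded. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no ratio $\alpha<1+2\mathrm e\approx6.44$ is achievable in polynomial time once $k$ is large enough in terms of $\alpha$.

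**Keywords** $k$-product · Facility location · Penalty · Outlier · Integrality gap · Hardness of approximation

**Mathematics Subject Classification** 90B80 · 90C10 · 68Q17

## 1 Introduction

The uncapacitated facility location problem asks for a set of facilities that minimizes the sum of opening costs and service costs. For metric service costs, Guha and Khuller [1] proved a lower bound of $1.463\ldots$ on the approximation ratio. Following a result of OpenAI on $k$-median, this bound has recently been attained; see Hajiaghayi et al. [2].

In the $k$-product problem, every client needs $k$ products and an open facility supplies only one. Huang and Li [3] gave a $(2k+1)$-approximation algorithm. When no client may be rejected, the problem is a special case of data placement. For that problem, Baev et al. [4], Swamy [5] and Etesami [6] obtained the ratios $10$, $8$ and $1+2\mathrm e$, respectively.

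Charikar et al. [7] studied two ways of rejecting clients when $k=1$. One may pay a penalty for each rejected client, or one may reject a prescribed number of outliers for free. They obtained the ratio 3 for both. Their algorithm for penalties satisfies

$$F+D+\rho E\leqslant\rho Z_{\rm LP}\tag{1}$$

with $\rho=3$. Here $F$, $D$ and $E$ are the opening, service and penalty costs of the solution, and $Z_{\rm LP}$ is the value of the linear relaxation. We call (1) a *penalty-preserving* guarantee. It is also known as the Lagrangian multiplier preserving property, and it is the standard tool for passing from penalties to outliers [8, 9].

Yang and Luo [10] introduced the $k$-product uncapacitated facility location problem with penalties ($k$-PUFLPWP). They proved $F+D+E\leqslant(2k+1)Z_{\rm LP}$ and asked whether the dependence on $k$ can be removed. Their estimates (26), (33) and (34) in fact give $F+D+2kE\leqslant(2k+1)Z_{\rm LP}$, which falls just short of (1).

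In this paper, we prove two limits on strengthening their result. Both use opening costs that depend on the product.

First, the dependence on $k$ cannot be removed from (1). For every $k\geqslant2$, the best possible $\rho$ is at least $2k-1$, even on trees. We match this bound for $k\geqslant9$ and come within 2 of it for smaller $k$. The lower bound concerns (1) only, and it does not exclude an ordinary approximation ratio independent of $k$.

Second, the version with outliers cannot be approximated within any constant below $1+2\mathrm e$ for large $k$, assuming the Small-Set Expansion Hypothesis [11] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In particular, under these assumptions the ratio 3 of [7] does not extend to many products. The best published lower bound we know for this version is the $1.463$ inherited from [1].

The paper is organized as follows. Section 2 gives the formulation. Section 3 proves the lower bound $2k-1$, and Sect. 4 presents the algorithm. Section 5 treats outliers, and Sect. 6 concludes.

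## 2 The Formulation for the k-PUFLPWP

Let $I$ be the set of sites, $J$ the set of clients, and $p_1,\cdots,p_k$ the products. The service costs $c_{ij}$ on $I\cup J$ are non-negative and symmetric, and they satisfy the triangle inequality. A *facility* is a pair $(l,i)$. Opening it costs $f_{li}\geqslant0$ and makes site $i$ supply $p_l$. At most one facility may be opened at each site. A client $j$ is either rejected at cost $e_j\geqslant0$ or connected to one open facility for each product.

Let $S$ be the set of sequences $s=(s^1,\cdots,s^k)$ of distinct sites, and let $c_{sj}=\sum_l c_{s^lj}$. *Opening $s$* means opening all the facilities $(l,s^l)$. The relaxation rounded in [10], where it is called (P2), is

$$\text{(P)}\qquad Z_{\rm LP}=\min\ \sum_{l,i}f_{li}y_{li}+\sum_{s,j}c_{sj}x_{sj}+\sum_je_jz_j$$

$$\text{s.t.}\quad\sum_sx_{sj}+z_j=1\quad\forall j,\qquad\sum_{s:s^l=i}x_{sj}\leqslant y_{li}\quad\forall l,i,j,\qquad x,y,z\geqslant0.$$

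Its dual maximizes $\sum_jv_j$ subject to

$$\sum_jw_{lij}\leqslant f_{li},\qquad v_j-\sum_lw_{ls^lj}\leqslant c_{sj},\qquad v_j\leqslant e_j,\qquad w\geqslant0.$$

The *penalty-preserving gap* $\rho_k$ is the infimum of all $\rho\geqslant1$ such that every instance with $k$ products has a solution satisfying (1).

In the problem with outliers ($k$-PUFLPWO), the penalties are replaced by an integer $q$. At least $q$ clients must receive all $k$ products, and the goal is to minimize $F+D$.

## 3 Lower Bound for the k-PUFLPWP

Fix $k\geqslant2$, write $\kappa=2k-1$, and let $1\leqslant\rho<\kappa$. Choose a rational $\varepsilon\in(0,1]$ with $\rho(1+4\varepsilon)\leqslant\kappa$, and choose integers

$$\beta\geqslant1+\kappa/\varepsilon,\qquad h\geqslant k\kappa/\varepsilon,\qquad N\geqslant\kappa h/\varepsilon.$$

Take the complete $N$-ary tree with its leaves at level $0$ and its root at level $h$. The edge from a node at level $t$ to its parent has length $\beta^{t-h}$. Service costs are distances in this tree. We place clients and sites as follows.

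(a) Each node at level $t<h$ holds $\beta^{h-t}$ clients, each with penalty $(1+4\varepsilon)\beta^{t-h}$. The penalties at one node thus sum to $1+4\varepsilon$. Let $E_0$ be the sum of all penalties.

(b) Each leaf holds $k-1$ sites. The $l$th of them can supply $p_l$ at opening cost $\kappa$.

(c) Each internal node holds one site, which can supply $p_k$ at opening cost $\kappa h$.

(d) Every other facility has opening cost $\kappa E_0$.

A leaf facility pays for itself only if it is shared along a long path toward the root. A facility for $p_k$ pays for itself only if it is shared among many siblings. The relaxation obtains both kinds of sharing at once, and we show that an integer solution cannot.

**Lemma 1** *In this instance, $Z_{\rm LP}\leqslant E_0-\varepsilon h$.*

**Proof** Open each facility in (b) to the extent $N^{-h}$, and each facility in (c) at level $t+1$ to the extent $N^{t-h}$.

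Let $j$ be a client at a node $u$ of level $t$. Each of the $N^t$ leaves in the subtree of $u$ gives a sequence $s$, formed by the sites at that leaf followed by the site at the parent of $u$. Set $x_{sj}=N^{-h}$ for these sequences, and set $z_j=1-N^{t-h}$. This solution is feasible for (P). Its opening cost is

$$(k-1)\kappa+\sum_{t=0}^{h-1}N^{h-t-1}N^{t-h}\kappa h=(k-1)\kappa+\frac{\kappa h^2}{N}\leqslant2\varepsilon h.$$

Serving all clients at $u$ by one of these sequences costs at most $1+(k-1)/(\beta-1)\leqslant1+\varepsilon$. This is at least $3\varepsilon$ less than rejecting them. Level $t$ has $N^{h-t}$ nodes, each served to the extent $N^{t-h}$. Hence each of the $h$ levels saves at least $3\varepsilon$, and $Z_{\rm LP}\leqslant E_0-3\varepsilon h+2\varepsilon h$. ∎

**Lemma 2** *Every integer solution of this instance satisfies $F+D+\rho E\geqslant\rho E_0$.*

**Proof** The claim is clear if a facility in (d) is open, so assume that none is. Let $D_j$ be the service cost of a served client $j$. We must show that

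$$\sum_{j\text{ served}}(\rho e_j-D_j)\leqslant F.\tag{2}$$

Call a node *profitable* if it holds a served client with $D_j<\rho e_j$. A profitable node contributes at most $\rho(1+4\varepsilon)\leqslant\kappa$ to the left side of (2). Any other node contributes at most $0$.

A profitable node is of the *first kind* if its subtree contains an open facility for $p_k$. Each such facility lies in the subtrees of at most $h$ non-root nodes and costs $\kappa h$. So the nodes of the first kind contribute at most the opening cost of the facilities for $p_k$.

The remaining profitable nodes are of the *second kind*. Let $u$ be one of them, and let $r$ be the length of the edge to its parent. Some served client at $u$ pays less than $\kappa r$ in total, and it pays at least $r$ for $p_k$. Every leaf outside the subtree of $u$ is at distance at least $2r$ from $u$. Since $2(k-1)r+r=\kappa r$, some leaf facility in the subtree of $u$ must be open.

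Moreover, every site outside the subtree of the parent of $u$ is at distance at least $\beta r\geqslant\kappa r$ from $u$. So the subtree of the parent contains an open facility for $p_k$, and no proper ancestor of $u$ is of the second kind.

Thus the nodes of the second kind have disjoint subtrees, each containing an open leaf facility of cost $\kappa$. They contribute at most the opening cost of the leaf facilities, which proves (2). ∎

**Theorem 1** *For every $k\geqslant2$, we have $\rho_k\geqslant2k-1$. This holds even for tree metrics.*

**Proof** For any $1\leqslant\rho<2k-1$, Lemmas 1 and 2 give $F+D+\rho E\geqslant\rho E_0>\rho Z_{\rm LP}$ for every solution of the above instance. ∎

The bound survives the natural ways of strengthening (P). The fractional solution in Lemma 1 satisfies $\sum_ly_{li}\leqslant1$, so the bound applies to the relaxations of both integer programs in [10].

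Its restriction to any one product is also a convex combination of integer solutions of the one-product problem. For $l<k$, open the facility at a uniformly random leaf and serve the clients on its path to the root. For $l=k$, open each facility with probability $y_{ki}$ and serve the clients at its children. Hence valid inequalities for the one-product problem cannot reduce the gap below $2k-1$.

## 4 Approximation Algorithm for the k-PUFLPWP

Throughout this section $k\geqslant2$. We put $(\rho,\sigma)=(2k-1,\,2)$ if $k\geqslant9$, and $(\rho,\sigma)=(2k+1,\,1)$ otherwise.

Our algorithm combines the clustering of sequences in [3, 10, 12] with independent sampling in the manner of Chudak and Shmoys [13]. It samples a sequence through its most expensive facility. Clients that [10] would reject then get a chance of cheap service, and their savings pay for the facilities.

**Algorithm A**

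**Step 1** Compute optimal solutions $(x^*,y^*,z^*)$ of (P) and $(v^*,w^*)$ of its dual. We may assume $y^*\leqslant1$. Let $S^{(j)}=\{s\mid x^*_{sj}>0\}$, and let $I^{(j)}$ be the set of sites occurring in $S^{(j)}$. The *leader* of a sequence $s$ is its facility $(l,s^l)$ of largest opening cost, with ties broken by $l$.

**Step 2** Mark each facility $(l,i)$ independently with probability $\frac23y^*_{li}$. For every $j$ and every $s\in S^{(j)}$ whose leader is marked, create a *request* $(j,s)$ at time $c_{sj}$. For every $j$ with $z_j^*=0$, create a *deadline* at time $v_j^*$.

**Step 3** Process the requests and deadlines in non-decreasing order of time. At a request $(j,s)$, open $s$ if none of its sites is open. At the deadline of $j$, apply the first applicable rule.

(a) If a site of $I^{(j)}$ is open, do nothing.

(b) If $I^{(j)}\cap I^{(j')}=\varnothing$ for every earlier full center $j'$, make $j$ a *full center*. Open a sequence in $S^{(j)}$ of least opening cost.

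(c) If $k\leqslant8$, or if $c_{jj'}\leqslant v_j^*$ for some earlier partial center $j'$, do nothing.

(d) Otherwise make $j$ a *partial center*. The *near part* of $s\in S^{(j)}$ consists of its facilities within distance $v_j^*/2$ of $j$. Open a near part of least opening cost.

**Step 4** Connect every client that has a request or a deadline to its nearest open facility for each product. Reject all other clients.

No site is opened twice, and Lemma 4 below shows that every product is available to the served clients. So the output is feasible. Write $F^*=\sum_{l,i}f_{li}y_{li}^*$.

**Lemma 3** *If $s\in S^{(j)}$, then $c_{sj}\leqslant v_j^*$. If $z_j^*>0$, then $v_j^*=e_j$. Moreover,*

$$F^*=\sum_j\sum_sx_{sj}^*(v_j^*-c_{sj}).\tag{3}$$

**Proof** The first two statements follow from complementary slackness. By the second, $Z_{\rm LP}=\sum_jv_j^*=\sum_{s,j}x_{sj}^*v_j^*+\sum_je_jz_j^*$. Comparing this with the objective of (P) gives (3). ∎

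For $u\in I\cup J$, let $\Delta(u)$ be the sum, over all products, of the distance from $u$ to the nearest open facility for that product. It is infinite while some product is unavailable. It never increases during Step 3, and

$$\Delta(u)\leqslant kc_{uu'}+\Delta(u').\tag{4}$$

**Lemma 4** *After a request $(j,s)$ is processed, $\Delta(j)\leqslant(2k-1)c_{sj}$. After the deadline of $j$ is processed, $\Delta(j)\leqslant\rho v_j^*$.*

**Proof** We first show that if an event at time $t$ opens site $i$, then afterwards

$$\Delta(i)\leqslant(k-1)t.\tag{5}$$

Suppose that the event belongs to client $j$ and opens a whole sequence $s$. Then $\Delta(j)\leqslant c_{sj}\leqslant t$. Each other site $i'$ of $s$ satisfies $c_{ii'}\leqslant c_{ij}+c_{i'j}\leqslant t$, and (5) follows.

Otherwise $k\geqslant9$, and $j$ is a partial center that opens a proper part of a sequence $s$, with $t=v_j^*$. Since $c_{sj}\leqslant t$, exactly one site of $s$ is farther than $t/2$ from $j$. The distances from $j$ to the other sites sum to at most $t/2$. Rule (b) did not apply, so some earlier full center is within $2t$ of $j$. The missing product is therefore available within $3t$ of $j$. Hence

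$$\Delta(j)\leqslant\tfrac72t,\qquad\Delta(i)\leqslant(k-2)\tfrac t2+\tfrac72t\leqslant(k-1)t.$$

This proves (5). It also shows that every partial center $j$ has $\Delta(j)\leqslant\frac72v_j^*$.

After a request $(j,s)$, some site $i$ of $s$ is open, and it was opened no later than time $c_{sj}$. By (4) and (5), $\Delta(j)\leqslant kc_{ij}+(k-1)c_{sj}\leqslant(2k-1)c_{sj}$. The same argument gives $\Delta(j)\leqslant(2k-1)v_j^*$ under rules (a) and (b).

Under rule (c) with $k\leqslant8$, an earlier full center is within $2v_j^*$ of $j$, so (4) gives $\Delta(j)\leqslant(2k+1)v_j^*$. Under rules (c) and (d) with $k\geqslant9$, we have $\Delta(j)\leqslant(k+\frac72)v_j^*\leqslant(2k-1)v_j^*$. ∎

Let $Y$ be the set of marked facilities, and let $f(Y)$ be their total opening cost.

**Lemma 5** *The output satisfies $F\leqslant kf(Y)+\sigma F^*$.*

**Proof** The sequences opened at requests have distinct marked leaders, and each costs at most $k$ times its leader. Together they cost at most $kf(Y)$.

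For a full or partial center $j$, the values $x_{sj}^*$ form a probability distribution on $S^{(j)}$. By averaging, a full center spends at most $\sum_{i\in I^{(j)}}\sum_lf_{li}y_{li}^*$. The sets $I^{(j)}$ of the full centers are disjoint, so these centers spend at most $F^*$ in total.

Likewise, a partial center $j$ spends at most the fractional opening cost of the sites within distance $v_j^*/2$ of it. If $j'$ is an earlier partial center, then $c_{jj'}>v_j^*\geqslant v_{j'}^*$. So these balls are disjoint, and the partial centers spend at most $F^*$. There are no partial centers when $k\leqslant8$. ∎

**Theorem 2** *For every fixed $k\geqslant2$, a solution satisfying (1) can be found in deterministic polynomial time, with $\rho=2k-1$ if $k\geqslant9$ and $\rho=2k+1$ otherwise. Consequently,*

$$\rho_k=2k-1\quad(k\geqslant9),\qquad2k-1\leqslant\rho_k\leqslant2k+1\quad(2\leqslant k\leqslant8).$$

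**Proof** Let $G_j$ be the maximum of $v_j^*-c_{sj}$ over the requests $(j,s)$ of client $j$, and let $G_j=0$ if there are none. By Lemma 4, a served client pays at most $\rho(v_j^*-G_j)$. A rejected client has $G_j=0$ and, by Lemma 3, $e_j=v_j^*$. With Lemma 5, we obtain

$$F+D+\rho E\leqslant\rho Z_{\rm LP}+\Phi(Y),\qquad\text{where }\Phi(Y)=kf(Y)+\sigma F^*-\rho\sum_jG_j.$$

Fix $j$ and $\tau\geqslant0$. Let $\mu\leqslant1$ be the total value $x_{sj}^*$ of the sequences $s\in S^{(j)}$ with $v_j^*-c_{sj}>\tau$. By the constraints of (P), the distinct leaders of these sequences have total $y^*$-value at least $\mu$. Thus

$$\Pr[G_j>\tau]\geqslant1-\mathrm e^{-2\mu/3}\geqslant(1-\mathrm e^{-2/3})\mu\geqslant0.48\mu.$$

Integrating over $\tau$, summing over $j$ and using (3), we get $\mathbb E\sum_jG_j\geqslant0.48F^*$. Hence

$$\mathbb E\,\Phi(Y)\leqslant\left(\tfrac23k+\sigma-0.48\rho\right)F^*\leqslant0.$$

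For the last inequality, note that the coefficient decreases with $k$ in each of the two ranges. It equals $\frac73-2.4$ at $k=2$ and $8-8.16$ at $k=9$.

Each $G_j$ is the largest of a fixed list of non-negative numbers, one per facility, taken over the marked facilities. Its conditional expectation, given some of the marks, can therefore be computed by sorting. The method of conditional expectations yields a set $Y$ with $\Phi(Y)\leqslant0$. For fixed $k$, all steps take polynomial time. The lower bounds on $\rho_k$ are given by Theorem 1. ∎

## 5 Lower Bound for the k-PUFLPWO

Consider a regular graph on a set $V$ of $n$ vertices. Let $(Q_{uv})$ be its random walk matrix, which is symmetric and stochastic. For $U\subseteq V$, write $Q(U)=\sum_{u,v\in U}Q_{uv}$.

**Small-Set Expansion Hypothesis** [11] *For every $\eta>0$ there is $\delta>0$ such that, with $a=\delta n$, it is NP-hard to distinguish the following two cases.*

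*Yes: some set $U$ of $a$ vertices has $Q(U)\geqslant(1-\eta)a$.*

*No: every set $U$ of $a$ vertices has $Q(U)\leqslant\eta a$.*

We may assume that $n$ exceeds any given constant, and in particular that $a\geqslant2$. In the No case, for every $K\geqslant1$,

$$|T|\leqslant Ka\quad\Longrightarrow\quad Q(T)\leqslant2K^2\eta a.\tag{6}$$

This is clear if $|T|\leqslant a$. Otherwise it holds because a random $a$-subset of $T$ contains any given one or two elements of $T$ with probability at least $1/(2K^2)$.

In our reduction, a Yes instance has $q$ clients that share their facilities and reach each of them by a single edge. In a No instance, the paths used by any $q$ clients nearly form a forest. Sharing facilities in a forest forces detours, and we measure these by online bidding.

### 5.1 The Construction

Let $R=\{L,L+1,\cdots,L^2\}$. A *bid sequence* $b$ is a sequence in $R$ that contains $L^2$. For $r\in R$, let $b[r]$ be the sum of its terms up to and including the first term that is at least $r$. The next lemma is the known lower bound $\mathrm e$ for randomized online bidding [14]. We include a proof of the form we need.

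**Lemma 6** *For every $\varepsilon>0$, there are $L$ and integers $m_r\geqslant1/\varepsilon$, $r\in R$, such that every bid sequence satisfies $\sum_rm_rb[r]\geqslant(\mathrm e-\varepsilon)\sum_rm_rr$.*

**Proof** Define $m_r$ by $\sum_{r'\geqslant r}m_{r'}=\lambda/r$ for $r\in R$, where $\lambda$ is chosen to make every $m_r$ an integer of size at least $1/\varepsilon$. Then $\sum_rm_rr\leqslant\lambda(1+\ln L)$.

Deleting a term that does not exceed all earlier terms cannot increase any $b[r]$. So assume $b_1<\cdots<b_p=L^2$, and put $b_0=L-1$. Using $x\geqslant\mathrm e\ln x$, we get

$$\sum_rm_rb[r]=\lambda\sum_{t=1}^p\frac{b_t}{b_{t-1}+1}\geqslant\frac{\lambda L}{L+1}\sum_{t=1}^p\frac{b_t+1}{b_{t-1}+1}\geqslant\frac{\lambda L}{L+1}\,\mathrm e\ln L.$$

The claim follows for large $L$. ∎

Fix $\varepsilon<1/2$ with $1/\varepsilon$ an integer, and take $L$ and $m_r$ from Lemma 6. There are $k=\sum_rm_r$ products, of which $m_r$ have *radius* $r$. Let $r_l$ be the radius of $p_l$, and put $C=\sum_lr_l$ and $\Lambda=7C$. Define

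$$B_L=1,\qquad d_r=k^2\Lambda^2B_r/\varepsilon,\qquad B_{r+1}=(100kd_r)^\Lambda\qquad(r\in R).$$

Write $d=d_{L^2}$ and $\xi=\varepsilon/B_{L^2+1}$. All these constants depend only on $\varepsilon$. The constant $\eta\leqslant1/(100k)$ will be chosen small in terms of them.

Let $M$ be the least multiple of $2\prod_rd_r$ that is at least $n^9$, and set $q=aM/2$. We build a random instance as follows.

(a) Over each $v\in V$, place a *cell* of $M$ clients. For each $l$, also place a cell of $M/d_{r_l}$ sites of *type* $l$.

(b) Independently for each client $j$ and each $l$, do the following. If $j$ lies over $v$, choose $u\in V$ with probability $Q_{vu}$. Join $j$ to a uniformly random site of type $l$ over $u$ by an edge of length $r_l$. Call the resulting bipartite graph $H_0$.

(c) A site of type $l$ is *overloaded* if its degree exceeds $100kd_{r_l}$. Delete all edges at overloaded sites to obtain $H$. The service cost between two points is the smaller of $\Lambda$ and their distance in $H$.

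(d) A site of type $l$ supplies $p_l$ at opening cost $d_{r_l}/k$, and any other product at opening cost $\Lambda q$.

By the degree bounds, at most $B_r$ vertices of $H$ can be reached from a given vertex using fewer than $\Lambda$ edges, all of length less than $r$. This holds for $L\leqslant r\leqslant L^2+1$.

### 5.2 The Analysis

**Lemma 7** *In the Yes case, with probability at least $0.9$, some solution serves $q$ clients at cost at most $(C+2)q$.*

**Proof** Open every site over $U$ for the product of its type. This costs $aM=2q$. Call a client over $U$ *bad* if one of its $k$ chosen sites is not over $U$ or is overloaded.

The expected number of clients that are bad for the first reason is at most $k\eta aM$. Given that a client chooses a certain site of type $l$, the expected number of other clients choosing it is at most $d_{r_l}$. So that site is overloaded with probability at most $1/(100k)$.

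The expected number of bad clients is thus at most $0.02aM$. With probability at least $0.9$, at least $q$ clients over $U$ are not bad, and each of them has service cost at most $C$. ∎

**Lemma 8** *Let $\eta$ be sufficiently small in terms of $\varepsilon$. In the No case, the following holds with probability at least $0.9$. For every vertex set $W$ with $|W|\leqslant k\Lambda q$, one can delete at most $\xi q$ edges of $H_0[W]$ and orient the rest so that every out-degree is at most one.*

**Proof** For $o\in W$, let $\theta(o)$ be the fraction of the cell of $o$ that lies in $W$. For a client $j\in W$ and a site $i\in W$, let $\omega(ji)=\max\{1/\theta(j),1/\theta(i)\}$. Define

$$\Psi(W)=\prod_{o\in W}\theta(o)\prod_{ji\text{ an edge of }H_0[W]}\omega(ji).$$

We first bound $\Psi(W)$ for all $W$ at once. Let $\pi_{ji}$ be the probability that $ji$ is an edge of $H_0$. Summing cell by cell, and using that $Q$ is doubly stochastic, gives

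$$\sum_{i\in W}\pi_{ji}/\theta(i)\leqslant k\leqslant d\quad\text{for each client }j,\qquad\sum_{j\in W}\pi_{ji}/\theta(j)\leqslant d\quad\text{for each site }i.$$

The choices in (b) are independent, so

$$\mathbb E\prod_{ji}\omega(ji)\leqslant\prod_{j\in W}\prod_{l}\Big(1+\sum_{i\in W\text{ of type }l}\pi_{ji}\omega(ji)\Big)\leqslant\mathrm e^{d|W|}.$$

Now fix the number of elements of $W$ in every cell. Since $\binom xy(y/x)^y\leqslant\mathrm e^y$, the sum of $\prod_o\theta(o)$ over all such sets $W$ is at most $\mathrm e^{|W|}$. These numbers can be fixed in at most $(M+1)^{(k+1)n}\leqslant\mathrm e^q$ ways. Put $\Gamma=(d+1)k\Lambda+2$. By Markov's inequality, with probability at least $1-\mathrm e^{-q}$,

$$\Psi(W)\leqslant\mathrm e^{\Gamma q}\qquad\text{whenever }|W|\leqslant k\Lambda q.\tag{7}$$

Let $X_{vu}$ be the number of edges from clients over $v$ to sites over $u$. It is binomial with mean $kMQ_{vu}$. By Chebyshev's inequality and a union bound, with probability at least $1-kn/\sqrt M$,

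$$X_{vu}\leqslant kMQ_{vu}+M^{3/4}\qquad\text{for all }u,v.\tag{8}$$

For large $n$, both (7) and (8) hold with probability at least $0.9$. Assume that they do.

A component of $H_0[W]$ that is a tree can be oriented toward a root. Removing such components from $W$, we may assume that every component contains a cycle; $\theta$ now refers to this smaller set. In each component, keep a connected spanning subgraph with exactly one cycle, and orient it so that every out-degree is exactly one. Delete the other edges.

The edge leaving $o$ has $\omega\geqslant1/\theta(o)$. Hence $\Psi(W)$ is at least the product of $\omega$ over the deleted edges, and each factor of this product is at least $1$. Put $\tau=\mathrm e^{-2\Gamma/\xi}$. By (7), at most $\xi q/2$ deleted edges have an endpoint with $\theta\leqslant\tau$.

Let $T$ be the set of $v\in V$ such that some cell over $v$ has more than a fraction $\tau$ in $W$. Each $v\in T$ accounts for at least $\tau M/d$ elements of $W$. So $|T|\leqslant Ka$, where $K=k\Lambda d/\tau$ depends only on $\varepsilon$. All remaining deleted edges have both ends over $T$. By (6) and (8), their number is at most

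$$4kK^2\eta q+n^2M^{3/4}.$$

This is at most $\xi q/2$ when $\eta\leqslant\xi/(16kK^2)$ and $n$ is large. ∎

**Lemma 9** *If the conclusion of Lemma 8 holds, then every solution serving at least $q$ clients costs at least $(1-2\varepsilon)(1-\varepsilon)(1+2\mathrm e-2\varepsilon)Cq$.*

**Proof** We may assume that the solution serves exactly $q$ clients and costs less than $\Lambda q=7Cq$. Then $p_l$ is supplied only by sites of type $l$, and at most $k\Lambda q/d_{r_l}$ of them are open.

A client that pays $\Lambda$ for some product pays at least $7C$. For every other served client, fix a shortest path in $H$ to each of its $k$ facilities. Each path has fewer than $\Lambda$ edges, so together the paths cover a set $W$ of at most $k\Lambda q$ vertices. Apply Lemma 8 to $W$, and discard every client with a deleted edge on one of its paths. This discards at most $\xi qB_{L^2+1}=\varepsilon q$ clients.

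Follow a path of a remaining client toward its facility. All out-degrees are at most one, so an edge traversed against its orientation cannot be followed by one traversed along its orientation. The path therefore consists of a forward part followed by a backward part, either of which may be empty. The two parts meet at a vertex that is reached from the facility by following fewer than $\Lambda$ out-edges. For a given facility, there are at most $\Lambda$ such vertices.

Next, discard a client if, for some $l$, the forward part of its path for $p_l$ has no edge of length at least $r_l$. Each open facility for $p_l$ accounts for at most $\Lambda B_{r_l}$ such clients. So this step discards at most

$$\sum_l\frac{k\Lambda q}{d_{r_l}}\,\Lambda B_{r_l}=\varepsilon q$$

clients.

Let $j$ be a client that has fixed paths and was not discarded. The forward parts of its paths are initial segments of a single walk, obtained by following out-edges from $j$. Give a site of type $l$ the radius $r_l$, which is the length of each of its edges. Let $b$ list the radii of the sites on the walk. Some product has radius $L^2$, so $b$ is a bid sequence.

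Fix $r\in R$, and let $i$ be the first site on the walk with radius at least $r$. The path for each product of radius $r$ follows the walk as far as $i$. Site $i$ supplies at most one of these products. For each of the others, the path enters and leaves every site of the walk up to and including $i$. It later enters its facility by an edge of length $r$. Its length is therefore at least $2b[r]+r$. By Lemma 6, client $j$ pays at least

$$\sum_r(m_r-1)(r+2b[r])\geqslant(1-\varepsilon)(1+2\mathrm e-2\varepsilon)C.$$

The last quantity is less than $7C$. Hence at least $(1-2\varepsilon)q$ clients pay at least this amount. ∎

**Theorem 3** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\alpha<1+2\mathrm e$, there is $k_0$ such that, for every fixed $k\geqslant k_0$, the metric $k$-PUFLPWO has no polynomial-time $\alpha$-approximation algorithm.*

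**Proof** Choose $\varepsilon$ so small that

$$(1-2\varepsilon)(1-\varepsilon)(1+2\mathrm e-2\varepsilon)>\alpha(1+2\varepsilon).$$

Let $k_0$ be the number of products in the construction, and choose $\eta$ as in Lemma 8. The instance can be sampled in polynomial time. Since $C\geqslant1/\varepsilon$, we have $C+2\leqslant(1+2\varepsilon)C$. By Lemmas 7–9, an $\alpha$-approximation algorithm would distinguish the Yes case from the No case with probability at least $0.9$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

For $k>k_0$, give each additional product its own free site at the location of every client, and give all other new facilities the opening cost $\Lambda q$. Both cost bounds are unchanged. ∎

## 6 Concluding Remarks

We have shown that the penalty-preserving gap of the relaxation in [10] is exactly $2k-1$ for $k\geqslant9$. Under the assumptions of Theorem 3, we have also shown that the version with outliers is hard to approximate below $1+2\mathrm e$ for large $k$.

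Two questions remain. For $2\leqslant k\leqslant8$, we have only located $\rho_k$ between $2k-1$ and $2k+1$. We have also not proved an upper bound matching Theorem 3. By Theorem 1, a ratio independent of $k$ for the $k$-PUFLPWO cannot be obtained from a general penalty-preserving rounding of (P), so it would need a stronger relaxation or a different method.

## References

[1] Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)

[2] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

[3] Huang, H.C., Li, R.: A k-product uncapacitated facility location problem. Eur. J. Oper. Res. **185**, 552–562 (2008)

[4] Baev, I., Rajaraman, R., Swamy, C.: Approximation algorithms for data placement problems. SIAM J. Comput. **38**(4), 1411–1429 (2008)

[5] Swamy, C.: Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Trans. Algorithms **12**(4), Article 49 (2016)

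[6] Etesami, S.R.: An improved (1+2e)-approximation algorithm for metric data placement. arXiv:2611.13224 (2026)

[7] Charikar, M., Khuller, S., Mount, D., Narasimhan, G.: Algorithms for facility location problems with outliers. In: 12th ACM-SIAM Symposium on Discrete Algorithms, pp. 642–651 (2001)

[8] Chudak, F.A., Roughgarden, T., Williamson, D.P.: Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. Math. Program. **100**, 411–421 (2004)

[9] Könemann, J., Parekh, O., Segev, D.: A unified approach to approximating partial covering problems. Algorithmica **59**(4), 489–509 (2011)

[10] Yang, P.J., Luo, W.C.: Approximation algorithm for the k-product uncapacitated facility location problem with penalties. J. Oper. Res. Soc. China (2023). https://doi.org/10.1007/s40305-023-00478-0

[11] Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: 42nd ACM Symposium on Theory of Computing, pp. 755–764 (2010)

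[12] Aardal, K., Chudak, F.A., Shmoys, D.B.: A 3-approximation algorithm for the k-level uncapacitated facility location problem. Inf. Process. Lett. **72**, 161–167 (1999)

[13] Chudak, F.A., Shmoys, D.B.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM J. Comput. **33**(1), 1–25 (2003)

[14] Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**(4), 455–478 (2008)
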